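# Tight Certificates for Skipping Replanning in POMDPs and Their Computational Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a Partially Observable Markov Decision Process (POMDP) can skip replanning after $k$ steps if its planned action remains optimal for every allowed observation sequence. Kong and Indelman certify this with bounds that lose a factor $C_k$, a product of $k$ likelihood ratios. We determine how much computation is needed to remove that loss. Let $R=\ln(1/C_k)$, and allow $Z$ observations per step. If the planned action is evaluated by $\Gamma$ α-vectors, a deterministic algorithm gives a certificate that is tight within a factor $e^{\varepsilon}$ in time $Z^{O((R^2+R\sqrt{\ln\Gamma})/\varepsilon)}$, times a fixed polynomial in the number of states, $k$ and the rest of the input. Under the Gap Exponential Time Hypothesis, both terms in the exponent are necessary, and every polynomial-time certificate loses a constant power of $C_k$. If values are available only by calling a planner, the optimal exponent is $\Theta(R^2/\varepsilon^2)$, unconditionally.

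## 1 Introduction

POMDPs are the standard model for acting on noisy and incomplete information. Online solvers usually plan again after every observation, even when the new plan only confirms the old one.

Kong and Indelman [1] proposed certifying in advance that a future planning session is unnecessary. They compare every posterior reachable in $k$ steps with the single belief obtained by ignoring the observations. This avoids enumerating $Z^k$ sequences, but it widens each value bound by a factor $C_k$ that decays geometrically in $k$. The test therefore rejects many skips that are safe.

This raises a question: is the factor $C_k$ the price of avoiding enumeration, and how much of it can be recovered with a given amount of computation?

We show that $C_k$ itself determines the cost of its removal. At any fixed accuracy, the time required is quasi-polynomial in $1/C_k$ and polynomial in everything else, for a fixed observation alphabet. The algorithm rests on the fact that the logarithm of a ratio of action values is a difference of two convex functions of the log-likelihoods. We replace the first function by a small family of tangent planes, solve the resulting concave programs, and bound their integrality gap by vector balancing.

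Our contributions are the following.

- For value functions given by α-vectors, we give a deterministic certificate of any prescribed accuracy (Theorem 1).
- For online solvers, we give a version that only calls the planner (Theorem 2).
- We prove matching lower bounds, conditional for the first setting (Theorem 3) and unconditional for the second (Theorem 4).
- We show that, under the same hypothesis, no polynomial-time method improves the guarantee of [1] by more than a constant power (Corollary 1).

## 2 Related Work

**Open-loop planning and skipping replanning.** Value-of-information methods [2,3] bound the expected loss from ignoring observations. The guarantee of [1] is of a different kind, since it holds for each allowed sequence. To our knowledge, its approximation complexity has not been studied.

**Worst-case evidence.** Whether further evidence can change a decision is a known hard problem for Bayesian networks [4], as is its probabilistic version [5]. Filtering bounds for imprecise hidden Markov models are tractable when the likelihoods of different states vary independently [6]. That model only relaxes our problem, because one observation fixes all the likelihoods together. The approximation scheme of [7] is exponential in the number of states.

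**Techniques.** Exhaustive sampling followed by relaxation and rounding is due to Arora, Karger and Karpinski [8], and normally puts $\varepsilon^{-2}$ in the exponent. We obtain $\varepsilon^{-1}$ because the error of a tangent plane is a relative entropy, which is of second order. Linearizing one of two convex functions is the basic step of the concave–convex procedure [9], and small families of gradients are central in nonlinear large deviations [10]. Our rounding uses the Gram–Schmidt walk and repeated halving [11], with auxiliary coordinates as in [12]. Our reductions borrow the idea of encoding a gap problem as a signed vector sum from [13].

## 3 POMDP Preliminaries

Consider a POMDP with finitely many states, initial belief $b_0$, observation model $\mathbb P_Z(z\mid x)$ and nonnegative rewards. The planned actions $a_{0:k-1}$ determine transition matrices $T_1,\dots,T_k$. The open-loop belief is $\bar b=b_0T_1\cdots T_k$.

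Step $t$ has an *allowed observation set* $\bar{\mathcal Z}_t$ with at most $Z$ elements, where $Z\ge2$. Any other observation triggers replanning. For an allowed sequence $z=z_{1:k}$, let $b^z$ be the posterior at step $k$. Define

$$\delta_t=\ln\frac{\max\mathbb P_Z(y\mid x)}{\min\mathbb P_Z(y\mid x)},\qquad R=\sum_{t=1}^k\delta_t,\qquad C_k=e^{-R},$$

where $y$ ranges over $\bar{\mathcal Z}_t$ and $x$ over the states reachable at step $t$.

We assume that these probabilities are positive. The comparison in [1] also needs this: taking the minimum over positive entries only would give a perfect sensor $C_k=1$. We exclude the trivial case $R=0$.

A belief-tree topology $\tau$ gives bounds $lb(\tau,b,a)\le Q^*(b,a)\le ub(\tau,b,a)$, with equality for the fully closed-loop topology [1]. Each bound is a maximum over finitely many policies. It is therefore a maximum of nonnegative linear functions of $b$, called α-vectors.

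## 4 Tight Certificates for Skipping Replanning

### 4.1 Definition

Let $a_k$ be the next planned action, and write

$$U(b)=\max_{a\ne a_k}ub(\tau,b,a)=\max_{\alpha\in\mathcal U}\langle\alpha,b\rangle,\qquad W(b)=lb(\tau,b,a_k)=\max_{\beta\in\mathcal W}\langle\beta,b\rangle .$$

We assume that every listed vector has positive inner product with $\bar b$, and put $\Gamma=|\mathcal W|$. The case $\Gamma=1$ corresponds to a continuation policy fixed in advance.

We also assume that $\beta\le2\beta'$ entrywise for all $\beta,\beta'\in\mathcal W$. This is vacuous for $\Gamma=1$. In general it can be arranged by adding a constant to all values, which does not change the ranking of actions.

The *worst-case ratio* is

$$\rho^*=\max_{z\text{ allowed}}\frac{U(b^z)}{W(b^z)} .$$

If $\rho^*\le1$, the session at step $k$ can be skipped. For the fully closed-loop topology, this condition is also necessary. To skip several sessions, one checks each prefix of the plan.

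An *$\varepsilon$-certificate* is a number $\hat\rho$ satisfying

$$\rho^*\le\hat\rho\le e^{\varepsilon}\rho^* .$$

Skipping when $\hat\rho\le1$ is always safe, and it accepts every instance with $\rho^*\le e^{-\varepsilon}$.

In this notation, the test of [1] uses $\hat\rho=C_k^{-2}\,U(\bar b)/W(\bar b)$. A positive multiple of each $b^z$ lies between $C_k\bar b$ and $\bar b$, so $\rho^*$ is within a factor $C_k^{\pm1}$ of $U(\bar b)/W(\bar b)$. That test thus always overestimates $\rho^*$ by a factor between $C_k^{-1}$ and $C_k^{-3}$.

### 4.2 Performance Guarantees

**Theorem 1.** *For every $\varepsilon>0$, given the model and the lists $\mathcal U,\mathcal W$, an $\varepsilon$-certificate can be computed deterministically in time*

$$Z^{O\left((R^2+R\sqrt{\ln\Gamma})/\varepsilon\right)}\cdot\mathrm{poly},$$

*where* poly *is a fixed polynomial in the input length.*

*Proof.* See Appendix III. ∎

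We now describe the algorithm. Fix an integer $m\ge1$, and call step $t$ *heavy* if $\delta_t>R/m$. There are fewer than $m$ heavy steps, and we enumerate their observations. For each choice, we multiply the corresponding likelihoods into the matrices $T_t$, and then treat these steps as having one uninformative observation and $\delta_t=0$. The arguments below only need the matrices to be nonnegative. After this reduction,

$$\max_t\delta_t\le R/m,\qquad \sum_t\delta_t^2\le R^2/m. \tag{1}$$

A *field* $\ell$ assigns a real number $\ell_t(x)$ to each step and reachable state. An observation $y$ at step $t$ gives the vector

$$\ell_{t,y}(x)=\ln\frac{\mathbb P_Z(y\mid x)}{\min\mathbb P_Z}\in[0,\delta_t],$$

with the minimum taken as in Section 3. A sequence $z$ gives the field $\ell^z=(\ell_{t,z_t})_t$. The convex hull of these fields is $\mathcal K=\prod_t\operatorname{conv}\{\ell_{t,y}:y\in\bar{\mathcal Z}_t\}$. Define

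$$q(\ell)=b_0\prod_{t=1}^k\bigl(T_t\operatorname{diag}(e^{\ell_t})\bigr),\qquad f_\alpha(\ell)=\ln\langle\alpha,q(\ell)\rangle,\qquad g(\ell)=\max_{\beta\in\mathcal W}f_\beta(\ell).$$

Each $f_\alpha$ is a log-sum-exp of affine functions, one for each state path. Hence $f_\alpha$ and $g$ are convex. Since $q(\ell^z)$ is proportional to $b^z$,

$$\ln\frac{U(b^z)}{W(b^z)}=\max_{\alpha\in\mathcal U}\bigl[f_\alpha(\ell^z)-g(\ell^z)\bigr]. \tag{2}$$

For a state path $\omega=x_{0:k}$, write $\ell(\omega)=\sum_t\ell_t(x_t)$. Let $P_{\alpha,\ell}$ be the probability law on paths proportional to

$$\alpha(x_k)\,e^{\ell(\omega)}\,b_0(x_0)\prod_tT_t(x_{t-1},x_t).$$

The gradient of $f_\alpha$ consists of the marginals of this law, so one forward–backward pass computes it. Let $h_{\alpha,\hat\ell}$ be the tangent plane of $f_\alpha$ at $\hat\ell$. Substituting the definitions gives

$$f_\alpha(\ell)-h_{\alpha,\hat\ell}(\ell)=\mathrm{KL}\bigl(P_{\alpha,\hat\ell}\,\|\,P_{\alpha,\ell}\bigr). \tag{3}$$

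The first lemma shows that few tangent planes are needed.

**Lemma 1.** *There is an explicit set of at most $4kZ^{O(m)}$ fields, called probes, with the following property. For every allowed $z$ and every nonnegative $\alpha$ with $f_\alpha$ finite, some probe $\hat\ell$ satisfies*

$$\mathrm{KL}\bigl(P_{\alpha,\hat\ell}\,\|\,P_{\alpha,\ell^z}\bigr)\le24R^2/m .$$

*Proof.* See Appendix I. ∎

The second shows that little is lost by optimizing over $\mathcal K$.

**Lemma 2.** *For every affine function $h$,*

$$\max_{\ell\in\mathcal K}\,[h(\ell)-g(\ell)]\le\max_z\,[h(\ell^z)-g(\ell^z)]+O\!\left(\frac{R^2}{m}+\min\left\{\frac{R\sqrt{\ln\Gamma}}{m},\frac{R}{\sqrt m}\right\}\right).$$

*Proof.* See Appendix II. ∎

**Algorithm 1.**

1. For each choice of observations at the heavy steps, each $\alpha\in\mathcal U$ and each probe $\hat\ell$, maximize the concave function $h_{\alpha,\hat\ell}-g$ over $\mathcal K$.
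2. Let $v$ be the largest value found. Return $\hat\rho=\exp(v+24R^2/m)$.

As an illustration, let every $\delta_t$ equal a small $\delta$, and fix $Z$, $\Gamma$ and $\varepsilon$. If the planned action wins by a factor $e^\varepsilon$ at the open-loop belief, the test of [1] fails beyond $k=\varepsilon/(2\delta)$. Algorithm 1 is $\varepsilon$-tight for every $k$. It runs in polynomial time up to $k\approx\sqrt{\ln(1/\delta)}/\delta$, and its exponent is smaller than that of enumeration while $k\ll\varepsilon/\delta^2$.

### 4.3 Use with Online Solvers

An online solver does not list its α-vectors. We model it by *planner calls*: given a belief, the planner returns a maximizing vector for $U$ and one for $W$. In this model, values are rescaled so that all vectors have entries in $[1,2]$.

**Theorem 2.** *For $0<\varepsilon\le1$, an $\varepsilon$-certificate can be computed deterministically with $Z^{O(R^2/\varepsilon^2)}\cdot\mathrm{poly}$ planner calls and additional time, whatever the sizes of $\mathcal U$ and $\mathcal W$.*

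*Proof.* See Appendix III. ∎

## 5 Limits of Certification

We use the randomized Gap Exponential Time Hypothesis (Gap-ETH) [14] in its bounded-occurrence form. It states that, for some constants $\gamma>0$ and $D$, the following problem requires time $2^{\Omega(N)}$. The input is a 3-CNF formula with $N$ clauses, each variable occurring at most $D$ times. The task is to distinguish satisfiable formulas from *far* formulas, in which every assignment violates at least $\gamma N$ clauses.

**Theorem 3.** *There are a constant $\delta_0>0$ and randomized reductions that, with probability at least $0.99$, map satisfiable formulas to instances with $\rho^*\ge e^{\varepsilon}$ and far formulas to instances with $\rho^*\le e^{-\varepsilon}$. All observations are allowed, and the parameters can be chosen in either of two ways.*

*(a) For any integer $1\le w\le N$ and any $0<\delta\le\delta_0$,*

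$$Z=2^w,\qquad\Gamma=1,\qquad R=O(N\delta/w),\qquad\varepsilon=\Theta(N\delta^2/w).$$

*The instance size and reduction time are $\mathrm{poly}(N,Z,1/\delta)\,e^{O(N\delta/w)}$.*

*(b) For any odd $s\in[\log_2N,N]$ and any $0<\delta\le\delta_0\sqrt s/N$,*

$$Z=2,\qquad\Gamma\le4^s,\qquad R=O(N\delta),\qquad\varepsilon=\Theta(\delta\sqrt s).$$

*The instance size and reduction time are $\mathrm{poly}(2^s,1/\delta)$.*

*Proof.* See Appendix V. ∎

In both families, the exponential factor of Theorem 1 is $2^{O(N)}$. Under Gap-ETH, its exponent is therefore optimal up to a constant wherever the stated size bound is $2^{o(N)}$. Family (a) accounts for the first term and for the base $Z$. Family (b) accounts for the second term.

**Corollary 1.** *Assume Gap-ETH.*

1. *For fixed $\varepsilon$, with $Z=2$ and $\Gamma=1$, no algorithm computes $\varepsilon$-certificates in time $(1/C_k)^{o(\ln(1/C_k))}\cdot\mathrm{poly}$.*
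2. *For $R\le1$ and $Z=2$, none does so in time $2^{o(\sqrt{\ln 2\Gamma}/\varepsilon)}\cdot\mathrm{poly}$.*
3. *There is $\gamma_0>0$ such that no polynomial-time algorithm guarantees $\rho^*\le\hat\rho\le C_k^{-\gamma_0}\rho^*$.*

*Proof.* For the first claim, use (a) with $w=1$ and $\delta=\Theta(N^{-1/2})$. For the second, use (b) with $s=\Theta(\sqrt N)$ and $\delta=\Theta(1/N)$. For the third, use (a) with $w=\lceil\sqrt N\rceil$ and $\delta=\delta_0$, so that $\varepsilon=\Omega(R)$. Each instance has size $2^{O(\sqrt N)}$, and the excluded algorithm would decide it in time $2^{o(N)}$. ∎

For planner calls, no hypothesis is needed.

**Theorem 4.** *There is $c>0$ such that the following holds for every even $Z$ and all $R_0,\varepsilon$ with $0<\varepsilon\le c\min\{1,R_0\}$. Any algorithm that returns an $\varepsilon$-certificate with probability at least $2/3$ needs, in the worst case,*

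$$\tfrac13\,Z^{cR_0^2/\varepsilon^2}$$

*planner calls on instances with $R\le R_0$ and $\mathrm{poly}(e^{R_0},1/\varepsilon,\ln Z)$ states.*

*Proof.* See Appendix VI. ∎

## 6 Conclusions

The factor $C_k$ can be removed from skipping guarantees at a cost that is quasi-polynomial in $1/C_k$, and under Gap-ETH no smaller cost suffices. The exponent is linear in $1/\varepsilon$ when α-vectors are listed, and quadratic when the planner can only be called.

These are worst-case results. We have not optimized the constants or evaluated the algorithm experimentally. The lower bound for the term $R\sqrt{\ln\Gamma}/\varepsilon$ is proved for two observations, so its joint dependence on $Z$ remains open.

# Supplementary Material

A random variable $X$ has *variance proxy* $\sigma^2$ if $\mathbb Ee^{uX}\le e^{u^2\sigma^2/2}$ for all real $u$. We write $[x]_B$ for $x$ clipped to $[-B,B]$.

## I Proof of Lemma 1

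We use two published facts.

- For every perfect square $V$, there is an explicit regular multigraph on $V$ vertices, of constant degree $d$, whose random-walk matrix has all nontrivial eigenvalues at most $1/2$ in absolute value. A fixed power of the Margulis graph suffices [15].
- Let $v_1,\dots,v_m$ be a stationary walk on such a graph, and let $F$ take values in $[0,M]$. Then $\sum_j(F(v_j)-\mathbb EF)$ has variance proxy $3mM^2/4$ [16].

Take $V=\lceil\sqrt{2k}\rceil^2\le4k$. Assign $n_t=\lceil k\delta_t/R\rceil$ vertices to step $t$. This uses at most $2k$ vertices, and the others remain unassigned.

A probe is specified by a walk $v_1,\dots,v_m$, together with an allowed observation $y_j$ for each visit to an assigned vertex. If $v_j$ is assigned to step $t$, that visit adds

$$\frac{V}{mn_t}\,\ell_{t,y_j}$$

to $\hat\ell_t$. There are at most $Vd^mZ^m\le4kZ^{O(m)}$ probes.

Fix $z$. Choose a stationary walk at random, and label every visit to step $t$ by $z_t$. Put $\Delta(\omega)=\hat\ell(\omega)-\ell^z(\omega)$.

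For a fixed path $\omega$, define $F(v)=V\ell_{t,z_t}(x_t)/n_t$ if $v$ is assigned to step $t$, and $F(v)=0$ otherwise. Then $0\le F\le4R$ and $\mathbb EF=\ell^z(\omega)$. Also $\hat\ell(\omega)$ is the average of $F$ along the walk. Therefore

$$\mathbb E\,\Delta(\omega)=0,\qquad\mathbb E\,e^{2\Delta(\omega)}\le e^{24R^2/m}. \tag{4}$$

Write $P=P_{\alpha,\ell^z}$ and $\hat P=P_{\alpha,\hat\ell}$, so that $d\hat P/dP=e^\Delta/\mathbb E_Pe^\Delta$. Two applications of Jensen's inequality give

$$\mathrm{KL}(\hat P\|P)\le\ln\mathbb E_P\Bigl(\frac{d\hat P}{dP}\Bigr)^2\le\ln\mathbb E_Pe^{2\Delta}-2\,\mathbb E_P\Delta .$$

The law $P$ does not depend on the walk. By (4) and concavity of the logarithm, the right side has expectation at most $24R^2/m$. Some walk therefore meets this bound. ∎

## II Proof of Lemma 2

We use the following theorem [11]. For any vectors $v_i$ of Euclidean norm at most one, there are random signs $\sigma_i$ such that $\langle\theta,\sum_i\sigma_iv_i\rangle$ has variance proxy $O(\|\theta\|^2)$ for every $\theta$. Multiplying all the signs by one independent fair sign, we may assume that they have mean zero.

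Fix $\bar\ell\in\mathcal K$. By continuity, we may assume that each $\bar\ell_t$ is the average of a multiset of $2^p$ vectors $\ell_{t,y}$.

Let $\beta_0$ attain $g(\bar\ell)$, and put $P=P_{\beta_0,\bar\ell}$. For $\beta\in\mathcal W$, define $\phi_\beta(\omega)=\beta(x_k)/\beta_0(x_k)$ on the support of $P$. Then $0\le\phi_\beta\le2$ and $\mathbb E_P\phi_\beta\le1$.

All vectors in $\mathcal W$ have the same support. For any $z$, with $\Delta(\omega)=\ell^z(\omega)-\bar\ell(\omega)$, it follows that

$$e^{g(\ell^z)-g(\bar\ell)}=\max_\beta\mathbb E_P[\phi_\beta e^\Delta]\le1+\max_\beta\mathbb E_P[\phi_\beta\Delta]+2\,\mathbb E_P[e^\Delta-1-\Delta]. \tag{5}$$

**Rounding.** We choose $z$ by halving all the multisets $p$ times. When they have size $2^j$, split each into pairs. If pair $i$ consists of $\ell_{t,y}$ and $\ell_{t,y'}$, put

$$d_i(\omega)=\ell_{t,y}(x_t)-\ell_{t,y'}(x_t),$$

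so that $|d_i|\le\delta_t\le R/m$.

Apply the theorem to the vectors $v_i=(e_i,\,md_i/R)/\sqrt2$. Here the $e_i$ are orthonormal, and the second component lies in $L^2(P)$. Keep the first or second member of pair $i$ according to $\sigma_i$. As a function of the path, the average field changes by $2^{-j}\sum_i\sigma_id_i$.

Conditionally on the earlier rounds, this change has two properties.

- Its value at a fixed path has variance proxy $O(4^{-j}\sum_id_i(\omega)^2)=O(2^{-j}R^2/m)$. This follows from the first component of the $v_i$ and (1).
- Its inner product with $\phi_\beta$ in $L^2(P)$ has variance proxy $O(4^{-j}R^2/m^2)$. This follows from the second component.

These conditional proxies add over the rounds. The final sequence $z$ satisfies $\mathbb E\ell^z=\bar\ell$. Each $\Delta(\omega)$ has proxy $O(R^2/m)$, and each $\mathbb E_P[\phi_\beta\Delta]$ has proxy $O(R^2/m^2)$.

**Conclusion.** Let $M=\mathbb E\max_\beta\mathbb E_P[\phi_\beta\Delta]\ge0$. The sub-Gaussian maximal inequality gives $M=O(R\sqrt{\ln\Gamma}/m)$. We also have $M\le2\,\mathbb E\,\mathbb E_P|\Delta|=O(R/\sqrt m)$.

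The last term of (5) has expectation at most $2(e^u-1)$, where $u=O(R^2/m)$. By Jensen's inequality,

$$\mathbb E\,g(\ell^z)-g(\bar\ell)\le\ln\bigl(1+M+2(e^u-1)\bigr)\le M+2u .$$

Since $\mathbb E\,h(\ell^z)=h(\bar\ell)$, the lemma follows. ∎

## III Proofs of Theorems 1 and 2

**Theorem 1.** Let $z$ and $\alpha$ attain $\rho^*$, and consider the branch of Algorithm 1 that agrees with $z$ at the heavy steps. By (2), (3) and Lemma 1, some probe satisfies

$$h_{\alpha,\hat\ell}(\ell^z)-g(\ell^z)\ge\ln\rho^*-24R^2/m .$$

Hence $\hat\rho\ge\rho^*$.

Conversely, every tangent plane lies below its function $f_\alpha$. Lemma 2 and (2) then give

$$\ln\hat\rho\le\ln\rho^*+O\!\left(\frac{R^2}{m}+\min\left\{\frac{R\sqrt{\ln\Gamma}}m,\frac R{\sqrt m}\right\}\right). \tag{6}$$

Take $m=\lceil c_1(R^2+R\sqrt{\ln\Gamma})/\varepsilon\rceil$ with a large constant $c_1$. The error in (6) is then at most $\varepsilon/2$.

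There are at most $4k|\mathcal U|Z^{O(m)}$ programs. Each maximizes a Lipschitz concave function over a product of simplices, and its values and supergradients are computable to any precision in polynomial time. The ellipsoid method gives an upper bound on each optimum within $\varepsilon/2$ in polynomial time. Using these upper bounds preserves $\hat\rho\ge\rho^*$. ∎

**Theorem 2.** Take $m=\lceil c_1R^2/\varepsilon^2\rceil$. For every choice at the heavy steps and every probe, call the planner at the belief $\hat b$ proportional to $q(\hat\ell)$. Let $\mathcal U'\subseteq\mathcal U$ be the set of vectors returned.

Apply Lemma 1 with the all-ones vector. By Pinsker's inequality, each $b^z$ satisfies $\|b^z-\hat b\|_1\le7R/\sqrt m$ for one of these beliefs. Let $\alpha$ be optimal at $b^z$, and let $\alpha'$ be the vector returned at $\hat b$. Since $\|\alpha-\alpha'\|_\infty\le1$,

$$\langle\alpha-\alpha',b^z\rangle\le\langle\alpha-\alpha',b^z-\hat b\rangle\le7R/\sqrt m .$$

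All values are at least one, so replacing $\mathcal U$ by $\mathcal U'$ decreases $\ln\rho^*$ by at most $7R/\sqrt m$.

Run Algorithm 1 with $\mathcal U'$, and multiply its output by $e^{7R/\sqrt m}$. One planner call provides the value of $g$ and a subgradient. By (6), the total logarithmic error is $O(R^2/m+R/\sqrt m)$, plus the optimization error. This is at most $\varepsilon$ for large $c_1$. ∎

## IV Instances with a Static Hidden Variable

Both lower bounds use the following construction. The state consists of a clock and a hidden variable $\xi$ that never changes. Step $t$ emits observation $y$ with probability

$$\frac{1+\eta\,c_t(y,\xi)}Z,\qquad\text{where }\eta\le\tfrac12,\quad|c_t|\le1,\quad\sum_yc_t(y,\xi)=0 .$$

Then $R\le3k\eta$. The posterior is obtained by reweighting the prior by

$$\Lambda^z(\xi)=\prod_t\bigl(1+\eta\,c_t(z_t,\xi)\bigr)\in[e^{-2k\eta},e^{k\eta}].$$

Any lists $\mathcal U,\mathcal W$ can be realized as exact action values. After step $k$, the agent chooses one of the lists. It then chooses a vector from that list and receives its entry at $\xi$.

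**Sampling the states.** Fix $J$ functions $\phi(\xi)\in[1,2]$, including the constant one, and fix $0<\theta\le1$. Replace the law of $\xi$ by the empirical law of

$$O\bigl(e^{6k\eta}\,\theta^{-2}\ln(2JZ^k)\bigr) \tag{7}$$

independent draws. By Hoeffding's inequality and a union bound, with probability at least $0.99$ every $\mathbb E[\Lambda^z\phi]$ changes by a factor in $[e^{-\theta},e^\theta]$.

## V Proof of Theorem 3

Constants in this section may depend on $\gamma$ and $D$.

**Linear equations.** Encode truth values by $\pm1$. For a clause with literals $l_1,l_2,l_3$, introduce three new sign variables $u,u',o$ and the equation

$$l_1+l_2+l_3+u+u'-o=0 .$$

The variable $o$ is *pinned* to $+1$. The equation can be satisfied by a choice of $u,u'$ exactly when the clause is true.

Write the system as $Az=0$. It has $N$ rows, each involving at most six variables, and its columns have bounded $\ell_1$-norm. Always $\|Az\|_\infty\le6$. A satisfiable formula gives a solution. For a far formula, the integer vector $Az$ has at least $\gamma N$ nonzero entries for every $z$ that respects the pins.

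**The sensor.** Partition the variables into $k'=\Theta(N/w)$ groups of size at most $w$, such that no two variables in a group share a row. Keep pinned and free variables in separate groups. Greedy colouring with a constant number of colours, followed by splitting the colour classes, gives such a partition. Pad each group to size $w$ with unused variables.

Let $\xi$ be uniform on $\{\pm1\}^N$, put $\nu=\lceil\sqrt w\rceil$, and define

$$Y_t=\frac1\nu\sum_{i\in\text{group }t}z_i(\xi^\top A)_i,\qquad S=\sum_tY_t=\frac{\xi^\top Az}{\nu}.$$

The terms of $Y_t$ are independent, symmetric and of size $O(1/\nu)$. Its law therefore does not depend on $z$, and it has variance proxy $O(1)$.

Each free group is one step. Its observation is an assignment to the group, emitted with probability $(1+\delta[Y_t]_B)/2^w$, where $B$ is a constant chosen below. These probabilities sum to one because $Y_t$ is odd in the assignment. The factors of the pinned groups are multiplied into the prior.

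This is the construction of Appendix IV with $\eta=B\delta$. From now on $\Lambda^z$ denotes the product over all $k'$ groups, and (7) is used with $k'$ in place of $k$.

**Part (a).** Write

$$\ln(1+\delta[Y_t]_B)=\mu_t+\delta Y_t+\delta\zeta_t,$$

where $\mu_t$ is the mean of the left side. It does not depend on $z$. Then $\mathbb E\zeta_t=0$, and for $B\delta\le1/2$,

$$|\zeta_t|\le|Y_t|\,\mathbf 1[|Y_t|>B]+2B^2\delta .$$

Given $\kappa>0$, choose $B$ large and then $\delta_0\le1/6$ small, so that $\mathbb E[\zeta_t^2e^{|\zeta_t|}]\le\kappa$. Taylor's formula gives $\mathbb Ee^{u\zeta_t}\le e^{\kappa u^2}$ for $|u|\le1$.

We use Finner's inequality [17]. If nonnegative functions $F_t$ depend on independent variables, and each variable affects at most six of them, then $\mathbb E\prod_tF_t\le\prod_t(\mathbb EF_t^6)^{1/6}$. With $\zeta=\sum_t\zeta_t$, this gives

$$\ln\mathbb Ee^{\pm\delta\zeta}\le6\kappa k'\delta^2. \tag{8}$$

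Put $G(z)=e^{-\sum_t\mu_t}\,\mathbb E\Lambda^z=\mathbb Ee^{\delta S+\delta\zeta}$. For a satisfiable formula, a solution has $S=0$, so $\ln G(z)\le6\kappa k'\delta^2$.

For a far formula, Cauchy–Schwarz gives $(\mathbb Ee^{\delta S/2})^2\le G(z)\,\mathbb Ee^{-\delta\zeta}$. By (8), every $z$ then satisfies

$$\ln G(z)\ge2\gamma N\ln\cosh\frac{\delta}{2\nu}-6\kappa k'\delta^2\ge\frac{\gamma N\delta^2}{6\nu^2}-6\kappa k'\delta^2 .$$

Since $k'\nu^2=O(N)$, a small constant $\kappa$ separates the two thresholds by $6\varepsilon$, where $\varepsilon=\Theta(N\delta^2/w)$. Sample the states with $\theta=\min\{1,\varepsilon\}$. A separation of $4\varepsilon$ remains.

Add one hidden value $\star$ that emits uniform observations. Let $\mathcal U=\{\mathbf 1_\star\}$ and $\mathcal W=\{\mathbf 1-\mathbf 1_\star\}$. Then $\rho^*=\lambda/\min_zG(z)$, where $\lambda$ is set by the prior weight of $\star$.

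Choose $\ln\lambda$ within $\varepsilon$ of the midpoint of the thresholds. This can be done efficiently, because each $Y_t$ takes $O(w)$ values and so $\mu_t$ is computable. The two cases give $\rho^*\ge e^\varepsilon$ and $\rho^*\le e^{-\varepsilon}$, respectively. The size bound follows from (7).

**Part (b).** Take $w=1$, and take $B$ large enough that no clipping occurs. Then $\ln\Lambda^z=\delta S+O(N\delta^2)$ pointwise. The variable $S$ has variance proxy $36N$, and $N\delta^2\le\delta_0^2$. Hence

$$\mathbb E\,|\Lambda^z-1-\delta S|=O(N\delta^2).$$

For any $\phi$ with $|\phi|\le1$ and $\mathbb E\phi=0$, it follows that

$$\langle\phi,b^z\rangle=\delta\,\mathbb E[\phi S]+O(N\delta^2). \tag{9}$$

Split the rows into $\lceil N/s\rceil$ blocks of size $s$, adding zero rows if necessary. For each block $I$ and each $v\in\{\pm1\}^I$, let

$$\phi_{I,v}(\xi)=\operatorname{sign}\sum_{e\in I}v_e\xi_e .$$

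There are at most $N2^s\le4^s$ such functions. We have $\mathbb E[\phi_{I,v}\xi_e]=0$ for $e\notin I$. For $e\in I$,

$$\mathbb E[\phi_{I,v}\xi_e]=v_e\chi_s,\qquad\chi_s=2^{1-s}\binom{s-1}{(s-1)/2}=\Theta(s^{-1/2}).$$

Therefore

$$\max_{I,v}\mathbb E[\phi_{I,v}S]=\chi_s\max_I\sum_{e\in I}|(Az)_e| .$$

This is zero at a solution. For a far formula, some block has at least $\gamma s/2$ nonzero entries, so it is at least $c_2\sqrt s$ for a constant $c_2>0$.

Let $\mathcal W=\{(3+\phi_{I,v})/2\}$, and let $U$ be the constant $3/2+c_2\delta\sqrt s/4$. The error in (9) is $O(\delta_0\,\delta\sqrt s)$. For small $\delta_0$, a solution gives $W\le U-\Omega(\delta\sqrt s)$, while a far formula gives $W\ge U+\Omega(\delta\sqrt s)$ at every $z$.

Sample the states with $\theta$ a small constant multiple of $\delta\sqrt s$. This preserves both inequalities and gives $\varepsilon=\Theta(\delta\sqrt s)$. Since $k'\eta=O(\sqrt s)$, the size bound follows from (7). ∎

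## VI Proof of Theorem 4

Let $r=c_3\varepsilon$, where $c_3$ is a large absolute constant. Put $k=\lfloor R_0^2/(9r^2)\rfloor$ and $\eta=r/\sqrt k$. For small $c$, we have $r\le10^{-3}$, $k\ge1$ and $k=\Theta(R_0^2/\varepsilon^2)$.

Name the observations $\pm1,\dots,\pm Z/2$. Let $\xi_{t,y}$ be independent fair signs for $y>0$, and put $\xi_{t,-y}=-\xi_{t,y}$. Use Appendix IV with $c_t(y,\xi)=\xi_{t,y}$, so that $R\le3k\eta\le R_0$.

Put $S^z=k^{-1/2}\sum_t\xi_{t,z_t}$. Expanding the product gives

$$\mathbb E\Lambda^z=1,\qquad\|S^z\|_2=1,\qquad\|\Lambda^z-1-rS^z\|_2\le r^2 .$$

**Disjoint caps.** By the Gilbert–Varshamov bound, there is a set $\mathcal C$ of at least $Z^{k/4}$ sequences, any two of which differ in at least $k/8$ positions. Distinct $u,u'\in\mathcal C$ satisfy $\mathbb E[S^uS^{u'}]\le7/8$. Hence $\|S^u+S^{u'}\|_2\le\sqrt{15/4}<1.94$.

Choose an absolute constant $B\ge1$ such that $\phi_u=[S^u]_B$ satisfies $\|\phi_u-S^u\|_2\le10^{-3}$. Since $\mathbb E\phi_u=0$, the value $\langle\phi_u,b^z\rangle$ is within $0.002r$ of $r\,\mathbb E[S^uS^z]$.

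Rescale the $\phi_u$ into $[1,2]$, and sample the states with $\theta$ a small constant multiple of $r$. By (7), some instance with $\mathrm{poly}(e^{R_0},1/\varepsilon,\ln Z)$ states satisfies

$$\bigl|\langle\phi_u,b^z\rangle-r\,\mathbb E[S^uS^z]\bigr|\le0.005r\qquad\text{for all }u\in\mathcal C\text{ and all }z,$$

where the expectation still refers to the original law of $\xi$.

Let $H$ be the convex hull of all the posteriors, and put $M_u=\max_{b\in H}\langle\phi_u,b\rangle$. Then $M_u\ge0.995r$. For distinct $u,u'$, we have $\langle\phi_u+\phi_{u'},b\rangle\le1.95r$ throughout $H$. The caps

$$H_u=\{b\in H:\langle\phi_u,b\rangle\ge M_u-0.01r\}$$

are therefore pairwise disjoint.

**Hiding one vector.** On the belief simplex, define

$$F_0(b)=2B\operatorname{dist}_{\ell_1}(b,H),\qquad L_u(b)=\langle\phi_u,b\rangle-M_u+0.01r,\qquad F_u=\max\{F_0,L_u\}.$$

Suppose $L_u(b)\ge F_0(b)$, and let $b'$ be a nearest point of $H$ to $b$. Then

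$$L_u(b')\ge L_u(b)-B\|b-b'\|_1\ge0,$$

so $b'\in H_u$. The regions $\{L_u\ge F_0\}$ are thus pairwise disjoint in the whole simplex.

By linear programming duality, $F_0$ and each $F_u$ are maxima of finitely many linear functions on the simplex, with entries in $[-4B,4B]$. Hence

$$U_0=\frac32+\frac{F_0}{8B},\qquad U_u=\frac32+\frac{F_u}{8B},\qquad W=\frac32+\frac{0.005r}{8B}$$

are represented by vectors with entries in $[1,2]$. For large $c_3$, the instance $(U_0,W)$ has $\rho^*\le e^{-\varepsilon}$, and every instance $(U_u,W)$ has $\rho^*\ge e^\varepsilon$.

Outside the region $\{L_u\ge F_0\}$, let the planner for $U_u$ answer exactly as the planner for $U_0$. Suppose an algorithm makes fewer than $|\mathcal C|/3$ calls. When it is run on $U_0$, some region is queried with probability below $1/3$. Its output laws on $U_0$ and on the corresponding $U_u$ then differ by less than $1/3$ in total variation. No number is an $\varepsilon$-certificate for both instances, so the algorithm cannot succeed on both with probability $2/3$. ∎
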